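# Sharp weight dependence of generalization bounds for variational physics informed neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Koopman-based bounds suggest that variational physics-informed neural networks (VPINNs) can generalize even when their weights are large. We ask for which differential operators this is true, and how fast the complexity grows with the weights for the others. We answer both questions for all polynomial operators with constant coefficients. For a fixed tanh architecture with bounded output, above a small explicit size, the Rademacher complexity at any $N$ collocation points has exact order $\Lambda^\gamma/\sqrt N$, where $\Lambda$ bounds the product of the spectral norms. The integer $\gamma$ is a degree minus a matrix rank, both read from the symbol of the operator. It is $0$ for the Navier–Stokes equation and $d-1$ for the Monge–Ampère operator. The lower bound is attained with full-rank weight matrices. We also find the exact worst-case dependence on the width of the test functions, down to the standard PINN limit, and characterize the operators that admit Koopman-based $L^2$ bounds.

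## 1 Introduction

Physics-informed neural networks (PINNs) approximate the solution of a differential equation by minimizing its residual at collocation points [1]. VPINNs first integrate the residual against test functions [2]. Some derivatives can then be moved from the network to the test function, so VPINNs should be less sensitive to steep networks.

For networks without differential operators, the role of large weights has been studied from several directions. Norm-based bounds grow with the product of the spectral norms [3]. Bounds based on o-minimality allow arbitrary weights but require a bounded loss [4, 5]. Koopman-based bounds have determinants of the weight matrices in the denominator, and can remain small when singular values are large [6, 7].

These results do not apply directly to residuals, which can be unbounded even for bounded networks. Doumèche et al. [8] showed that unregularized PINNs can overfit, and controlled polynomial operators through supremum norms of derivatives. More recent results include weight-dependent bounds for Navier–Stokes PINNs [9], pseudo-dimension bounds for derivatives of tanh networks [10], and strong-form lower bounds caused by oscillating coefficients [11]. Closest to this paper, Hashimoto and Iwata [12] extended the Koopman-based approach to nonlinear VPINNs. They lift the operator to a tensor space and assume that its adjoint maps the test functions to vectors of bounded norm. Their bound grows exponentially with the degree of nonlinearity. To our knowledge, the true dependence of the VPINN complexity on the weights has not been determined.

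In this paper, we determine that dependence by matching upper and lower bounds. After integration by parts, we collect as many of the remaining derivatives as possible into one Jacobian determinant. For a fixed architecture, these derivatives cost nothing, and each other derivative costs one factor $\Lambda$. We prove that no further cancellation is possible. For $\det\nabla^2u$, supremum norms give $\Lambda^{2d}$ and integration by parts gives $\Lambda^{2d-2}$, while the true order is $\Lambda^{d-1}$.

Several of our tools are classical. Symbols and determinantal ideals were used to study null Lagrangians and higher-order divergences in [13, 14]; see [15] for the optimal function spaces of the Hessian determinant. Bounding Jacobian integrals by counting preimages is standard in tame geometry, for example in [16]. The one-dimensional argument in Theorem 9 is a higher-order version of [17, Lemma 11]. The exponent formula, its optimality, and the resulting classification are our contribution.

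**Notations.** For $f:\mathbb R^d\to\mathbb R^\rho$ and $I\subseteq\{1,\dots,d\}$ with $|I|=\rho$, $\det\partial_If$ is the Jacobian determinant in the variables indexed by $I$. It is $1$ if $\rho=0$. Matrix norms are spectral norms. For points $x_1,\dots,x_N$ and independent uniform signs $\epsilon_n$, we set
$$\hat R(\mathcal G)=\frac1N\,\mathbb E\sup_{g\in\mathcal G}\sum_{n=1}^N\epsilon_ng(x_n).$$
Constants in $\lesssim$ and $\asymp$ may depend on the operator, the architecture, and $v,p,\mathcal X$ from Section 3. They never depend on $\Lambda$, $N$ or the points. They depend on the scale $c$ only when we say that $c$ is fixed.

## 2 Preliminaries

### 2.1 Definable families

**Definition 1.** A set or map is *definable* if it is first-order definable with parameters in $(\mathbb R,+,\cdot,<,\exp)$. A family $\{g_\tau\}$ is definable if $(\tau,y)\mapsto g_\tau(y)$ is.

The function $\tanh$ is definable. Arithmetic, composition and differentiation preserve definability.

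**Proposition 2.**

1. The members of a definable family of sets have a uniformly bounded number of connected components.
2. For a uniformly bounded definable family $\mathcal G$ of functions, there is $C$ such that $\hat R(\mathcal G)\le C/\sqrt N$ for all $N$ and all points.

The first part follows from Wilkie's theorem [18] and [19, Chapter 3]. For the second, the subgraphs form a VC class [19, Chapter 5], and we apply [20, Theorem 2.6.7 and Corollary 2.2.8].

### 2.2 Symbols and determinantal ideals

For a polynomial $M$ in $\xi_1,\dots,\xi_r\in\mathbb R^d$, set
$$M[\phi_1,\dots,\phi_r](y)=M(\nabla_{y_1},\dots,\nabla_{y_r})\,\phi_1(y_1)\cdots\phi_r(y_r)\big|_{y_1=\dots=y_r=y}.$$
Multiplying $M$ by $(\xi_1+\dots+\xi_r)^\alpha$ applies $\partial^\alpha$ to this expression.

A *polynomial operator* is a nonzero real polynomial, without constant term, in the components of $u:\mathbb R^d\to\mathbb R^m$ and their derivatives. It has a unique representation
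$$\mathcal D(u)=\sum_{\mathbf a}M_{\mathbf a}[u_{a_1},\dots,u_{a_r}].$$
Here $\mathbf a=(a_1\le\dots\le a_r)$, and the *symbol* $M_{\mathbf a}$ is symmetric in $\xi_i,\xi_j$ whenever $a_i=a_j$.

We use the second fundamental theorem of invariant theory [21].

**Proposition 3.** A real polynomial on $d\times t$ matrices that vanishes on all real matrices of rank less than $\rho$ belongs to the ideal generated by the $\rho\times\rho$ minors.

The real statement follows from the complex one, because the identity $Q(YZ)=0$ extends from real to complex factors.

### 2.3 Koopman-based bounds

The estimate in [7] has the form $\|u_\theta\|_{L^2}\le\|v\|_{L^2}\mathcal K$, where $v$ is the final transformation of the network. The factor $\mathcal K$ consists of Koopman operator norms and ratios of integrals, divided by $\prod_l\det(W_l^*W_l)^{1/4}$. For an operator of degree $r$, the complexity bound in [12] is of order $FN^{-1/2}\sup_\theta(1+\|u_\theta\|_{L^2})^r$, where $F$ is the assumed bound on the adjoints. We compare with these results but do not use them in proofs.

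## 3 Problem setting

Let $\sigma$ be the elementwise hyperbolic tangent. We consider networks
$$u_\theta(y)=v\big(W_L\sigma(\cdots\sigma(W_1y+b_1)\cdots)+b_L\big),\qquad W_l\in\mathbb R^{d_l\times d_{l-1}},\quad d_0=d.$$
The fixed map $v:\mathbb R^{d_L}\to\mathbb R^m$ is smooth and definable, and it and each of its derivatives are bounded. We assume that $v(0)=0$ and that $v'(0)$ is onto. An example is $v=W\sigma$ with a fixed matrix $W$ of rank $m$.

For $1\le\Lambda<\infty$, let
$$\Theta_\Lambda=\Big\{\theta\ \Big|\ \prod_{l=1}^L\max(1,\|W_l\|)\le\Lambda\Big\}.$$
Biases are unrestricted. The high-rank subclass $\Theta_{\Lambda,\delta}$ requires in addition that all $\min(d_l,d_{l-1})$ singular values of every $W_l$ be at least $\delta$.

For each multi-index $\beta$, we have
$$\|\partial^\beta u_\theta\|_\infty\lesssim\Lambda^{|\beta|}\qquad(\theta\in\Theta_\Lambda).\tag{1}$$
Indeed, suppose $\|\partial^\beta g\|_\infty\lesssim t^{|\beta|}$ for $\beta\neq0$. By the chain rule, the same holds for $\sigma(Wg+b)$ and $v(Wg+b)$ with $t\max(1,\|W\|)$ in place of $t$.

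Let $p\ge0$ be a smooth definable function supported in $[-1,1]^d$ with integral $1$, such as the bump function used in [12]. For $c\ge1$, set $p_x(y)=c^dp(c(y-x))$ and
$$P_cg(x)=\langle p_x,g\rangle=\int p(z)\,g(x+z/c)\,dz.$$
We set $P_\infty g=g$, which gives the standard PINN. The model and its class are
$$V_\theta=P_c\,\mathcal D(u_\theta),\qquad\mathcal V_{\Lambda,c}=\{V_\theta\mid\theta\in\Theta_\Lambda\}.$$
We write $\mathcal V_{\infty,c}$ for the class with unrestricted weights.

The collocation points lie in a bounded domain $\mathcal X$, and $\mathcal X'$ is a cube containing the supports of all $p_x$ with $x\in\mathcal X$. Systems are treated one equation at a time. Subtracting a source term does not change $\hat R$.

For lower bounds, the architecture needs a minimal size. We call it *admissible for degree $\bar r$* if
$$L\ge3,\qquad d_1\ge2d,\qquad d_2\ge\bar r,\qquad d_l\ge m\quad(l\ge3).$$

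## 4 Generalization bounds

We begin with Jacobian determinants and reduce polynomial operators to them. We then treat non-polynomial operators and return to Koopman-based bounds. Proofs are in Appendix A.

### 4.1 Jacobian case

The integral of the absolute value of a Jacobian determinant is the volume of the image, counted with multiplicity. In a definable family, the multiplicity is bounded however steep the maps are. This leads to the following lemma, which assumes no bound on derivatives.

**Lemma 4.** Let $h_\tau:\mathbb R^d\to\mathbb R$ and $f_\tau:\mathbb R^d\to\mathbb R^\rho$ be uniformly bounded definable families of smooth maps. Let $|I|=\rho$, let $\varphi$ be smooth, definable and supported in $[-1,1]^d$, and set
$$g_\tau(x)=\int\varphi(z)\,(h_\tau\det\partial_If_\tau)(x+z)\,dz.$$
There is $C$ such that, for all $\tau$, all $x$, and all $x_1,\dots,x_N\in\mathbb R^d$,
$$\int_{x+[-1,1]^d}|\det\partial_If_\tau|\le C,\qquad\hat R(\{g_\tau\})\le\frac C{\sqrt N}.$$

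### 4.2 Polynomial case

Let $\mathcal D$ be a polynomial operator of degree $\bar r$. In each symbol, replace the variable $\xi_r$ by $\eta=\xi_1+\dots+\xi_r$ and expand:
$$M_{\mathbf a}=\sum_{\alpha,w}\eta^\alpha\,Q_{\mathbf a,\alpha,w}(\xi_1,\dots,\xi_{r-1}),$$
where $Q_{\mathbf a,\alpha,w}$ is homogeneous of degree $w$. This gives
$$\mathcal D(u)=\sum_{\mathbf a,\alpha,w}\partial^\alpha\big(u_{a_r}\,Q_{\mathbf a,\alpha,w}[u_{a_1},\dots,u_{a_{r-1}}]\big).\tag{2}$$
In each term, $|\alpha|$ derivatives can be moved to the test function and $w$ remain on the network.

**Definition 5.** A *block* is a nonzero $Q_{\mathbf a,\alpha,w}$. Its *rank* $\rho$ is the smallest rank of a real matrix $(\xi_1,\dots,\xi_{r-1})$ at which it does not vanish. A constant block has rank $0$. Taking maxima over blocks, we define
$$\gamma(\mathcal D)=\max\,(w-\rho),\qquad\Gamma(\Lambda,c)=\max\ \Lambda^{w-\rho}\min(c,\Lambda)^{|\alpha|+\rho}.$$

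By Proposition 3, a block $Q$ is a linear combination of $\rho\times\rho$ minors times monomials of degree $w-\rho$. Hence $\phi_rQ[\phi_1,\dots,\phi_{r-1}]$ is a linear combination of terms
$$\Big(\prod_{i\notin J}\partial^{\beta_i}\phi_i\Big)\det\partial_I\big(\partial^{\beta_i}\phi_i\big)_{i\in J},\qquad|I|=|J|=\rho,\qquad\sum_{i=1}^r|\beta_i|=w-\rho.\tag{3}$$
Applying Lemma 4 to these terms gives the upper bound.

**Theorem 6.** For every architecture, all $\Lambda\ge1$, all $c\in[1,\infty]$, and all points,
$$\sup_{\theta\in\Theta_\Lambda}\|V_\theta\|_\infty\lesssim\Gamma(\Lambda,c),\qquad\hat R(\mathcal V_{\Lambda,c})\lesssim\frac{\Gamma(\Lambda,c)}{\sqrt N}.$$

For independent identically distributed points, this bounds the generalization error of a Lipschitz loss in the usual way [22]. The next theorem shows that the bound is attained, even by high-rank networks.

**Theorem 7.** Assume the architecture is admissible for degree $\bar r$. There is $\delta>0$ such that, for all $\Lambda\ge1$, all $c\in[1,\infty]$, and all points,
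$$\hat R(\{V_\theta\mid\theta\in\Theta_{\Lambda,\delta}\})\gtrsim\Gamma(\Lambda,c)\,\frac{\sqrt{N_*}}N.$$
Here $N_*$ is the largest number of collocation points in a cube of side $1/\min(c,\Lambda)$.

We have $N_*=N$ for suitable points. For fixed finite $c$, the pigeonhole principle gives $N_*\gtrsim N$ for all points in $\mathcal X$. We obtain our main result.

**Corollary 8.** For an admissible architecture, uniformly in $\Lambda$, $c$ and $N$,
$$\sup_{x_1,\dots,x_N\in\mathcal X}\hat R(\mathcal V_{\Lambda,c})\asymp\frac{\Gamma(\Lambda,c)}{\sqrt N}.$$
For fixed $c<\infty$ and **every** choice of $x_1,\dots,x_N\in\mathcal X$,
$$\hat R(\mathcal V_{\Lambda,c})\asymp\frac{\Lambda^{\gamma(\mathcal D)}}{\sqrt N}.$$

**Example 1.** The degree of nonlinearity does not determine the exponent. Write $\mu=\min(c,\Lambda)$.

| $\mathcal D(u)$ | degree | dominant $(\lvert\alpha\rvert,w,\rho)$ | $\Gamma$ |
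|---|---|---|---|
| $\Delta(u^r)$ | $r$ | $(2,0,0)$ | $\mu^2$ |
| $\det\nabla u$ | $d$ | $(1,d-1,d-1)$ | $\mu^d$ |
| $\lvert\nabla u\rvert^2$ | $2$ | $(0,2,1)$ | $\Lambda\mu$ |
| $(\partial_1^su)^2$ | $2$ | $(0,2s,1)$ | $\Lambda^{2s-1}\mu$ |

**Remark.** An advantage of VPINNs over PINNs was inferred in [12] from the divergence of an upper bound as $c\to\infty$. Theorems 6 and 7 prove a separation. Let $k\ge1$ be the largest total number of derivatives in a monomial of $\mathcal D$. For any fixed points, the PINN complexity grows like $\Lambda^k$. At fixed finite $c$, the VPINN complexity grows like $\Lambda^\gamma$, and $\gamma\le k-1$. For fixed $\Lambda$, the complexity does not diverge with $c$: its worst-case order saturates at $c=\Lambda$.

### 4.3 Nonlinear functions of a linear differential operator

Let $\mathcal D(u)=g(\tilde{\mathcal D}u)$, where $g$ is continuous and $\tilde{\mathcal D}$ is a vector-valued linear operator of order $s\ge1$ with constant coefficients. Derivatives of a bounded definable function can be large only on small sets. The exponent is therefore set by the growth of $g$ at infinity.

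**Theorem 9.** Fix $c<\infty$. Assume $|g(z)|\le C_0(1+|z|^q)$, with $q>0$ and $sq\ne1$. For every architecture and all points in $\mathcal X$,
$$\hat R(\mathcal V_{\Lambda,c})\lesssim\frac{\Lambda^{\max(sq-1,\,0)}}{\sqrt N}.$$
Suppose also that $sq>1$, that $g(z)\ge|z|^q/C_0-C_0$, and that the architecture is admissible for degree $1$. Then the reverse inequality holds for all points in $\mathcal X$ and all sufficiently large $\Lambda$.

### 4.4 Scope of Koopman-based bounds

We can now say exactly when no restriction on the weights is needed.

**Theorem 10.** Let $\mathcal D$ be a polynomial operator. Fix $c<\infty$, $L\ge3$, $v$, and points in $\mathcal X$.

1. For an admissible architecture, $\hat R(\mathcal V_{\infty,c})<\infty$ if and only if $\mathcal D$ is a finite sum of terms
$$\partial^\alpha\big(g(u)\det\partial_I(u_a)_{a\in J}\big),\qquad|I|=|J|\ge0,\tag{4}$$
with polynomials $g$. This is equivalent to $\gamma(\mathcal D)=0$.
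2. $\hat R(\mathcal V_{\infty,c})$ is bounded uniformly in the widths $d_1,\dots,d_{L-1}$ if and only if
$$\mathcal D(u)=\sum_\alpha\partial^\alpha(g_\alpha\circ u)\tag{5}$$
with polynomials $g_\alpha$. In this case, every parameter set $\Theta$ satisfies
$$\hat R(\{V_\theta\mid\theta\in\Theta\})\le\frac1{\sqrt N}\sum_\alpha\|\partial^\alpha p_0\|_{L^2}\sup_{\theta\in\Theta}\|g_\alpha\circ u_\theta\|_{L^2(\mathcal X')}.\tag{6}$$

The function $g_\alpha\circ u_\theta$ is a network with final transformation $g_\alpha\circ v$, as observed in [12] for $\alpha=0$. Thus, for operators (5), the Koopman factor enters (6) to the first power, whatever the degree.

For every other polynomial operator, no bound depending only on $\sup_\theta\|u_\theta\|_{L^2}$, the operator and the test functions can hold. In particular, the assumption $F<\infty$ of [12] fails for these operators when adjoints are taken in $L^2$. The networks in [12] are also confined to a Sobolev ball, and bounds that depend on its radius are not excluded.

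## 5 Examples

We compute the exponents for the two equations studied numerically in [12]. Again $\mu=\min(c,\Lambda)$.

### 5.1 Navier–Stokes equation

Let $d\ge2$ and let $u_{d+1}$ be the pressure. The momentum residuals are
$$\sum_{i=1}^du_i\partial_iu_j+\partial_ju_{d+1}-\mathrm{Re}^{-1}\Delta u_j.$$
Every block has $w\le1$, hence $w=\rho$, and $\Gamma=\mu^2$. The VPINN complexity is therefore $O(c^2/\sqrt N)$ for arbitrary weights. The network need not be divergence-free. The terms $u_i\partial_iu_j$ with $i\ne j$ have a block with $w=1$, so the operator is not of the form (5), and the constant cannot be uniform in the widths.

The formulation matters. The planar stream-function operator is
$$\partial_1u\,\partial_2\Delta u-\partial_2u\,\partial_1\Delta u-\mathrm{Re}^{-1}\Delta^2u.$$
Its quadratic symbol is $\frac12\det(\xi_1,\eta)(|\eta|^2-2\eta\cdot\xi_1)$. Hence $\Gamma=\Lambda\mu^3$, and the complexity is unbounded in the weights.

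### 5.2 Monge–Ampère equation

The symbol of $\det\nabla^2u$ is $\det(\xi_1,\dots,\xi_{d-1},\eta)^2/d!$. Each block is a multiple of a product of two maximal minors of $(\xi_1,\dots,\xi_{d-1})$. Thus $(|\alpha|,w,\rho)=(2,2d-2,d-1)$ and
$$\Gamma=\Lambda^{d-1}\mu^{d+1}.$$

For the parabolic equation, truncate the logarithm at a level $a>0$ so that it is defined for all networks:
$$\mathcal D(u)=-\partial_tu+\log\max(\det\nabla^2u,\,a),$$
where $\nabla^2$ is the spatial Hessian. Apply Theorem 6 to the first term, and Theorem 9 with $s=2$, $q=1/4$ to the second. For fixed $c$, the complexity is $O(1/\sqrt N)$ for arbitrary weights. Taking the logarithm thus removes the dependence on the weights.

## 6 Conclusion and limitation

We determined how the Rademacher complexity of VPINNs grows with the weights for every constant-coefficient polynomial operator. It stays bounded exactly for the operators (4), and uniformly in the widths exactly for the operators (5).

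Our constants depend on the architecture and are not explicit. The dependence on $c$ is sharp for worst-case points and may be smaller for evenly spread ones. We do not treat variable coefficients, quadrature errors, or the critical case $sq=1$. The lower bounds concern the whole class, so a particular training algorithm may behave better.

## Appendix A Proofs

We use two elementary facts. First, set
$$\mu=\min(c,\Lambda),\qquad\lambda=\Lambda/\mu,\qquad\kappa=c/\mu.$$
Then $\lambda,\kappa\ge1$, at least one of them equals $1$, and $\Gamma=\max\mu^{|\alpha|+w}\lambda^{w-\rho}$. A change of variables gives
$$P_cM_{\mathbf a}[\phi_1(\mu\,\cdot),\dots,\phi_r(\mu\,\cdot)](x/\mu)=\sum_{\alpha,w}\mu^{|\alpha|+w}\,P_\kappa\partial^\alpha\big(\phi_rQ_{\mathbf a,\alpha,w}[\phi_1,\dots,\phi_{r-1}]\big)(x).\tag{7}$$

Second, let $g,g'$ belong to the pointwise closure of $\mathcal G$. Khintchine's inequality gives
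$$N\hat R(\mathcal G)\ge\frac12\,\mathbb E\Big|\sum_n\epsilon_n(g-g')(x_n)\Big|\ge\frac1{2\sqrt2}\Big(\sum_n(g-g')(x_n)^2\Big)^{1/2}.\tag{8}$$

### Proof of Lemma 4

We may assume that $f_\tau$ takes values in $[-1,1]^\rho$. Write $z=(z',z'')$, where $z'$ consists of the coordinates in $I$. Consider the definable family of sets
$$E_{\tau,x,z'',t}=\{z'\in[-1,1]^\rho\mid f_\tau(x+z)=t,\ \det\partial_If_\tau(x+z)\ne0\}.$$
They are discrete by the inverse function theorem. By Proposition 2, each has at most $K_0$ elements for some $K_0$. The area formula in $z'$ then bounds the first integral by $2^dK_0$.

The area formula also gives
$$g_\tau(x)=\int_{[-1,1]^d}S_{\tau,z'',t}(x)\,d(z'',t),$$
where
$$S_{\tau,z'',t}(x)=\sum_{z'\in E_{\tau,x,z'',t}}\varphi(z)\,(h_\tau\operatorname{sgn}\det\partial_If_\tau)(x+z).$$
For $\rho=0$, the sum is the single term $\varphi(z)h_\tau(x+z)$. Since it has at most $K_0$ terms, the family $\{S_{\tau,z'',t}\}$ is definable and uniformly bounded. Each $g_\tau$ is $2^d$ times an average of its members. Hence $\hat R(\{g_\tau\})\le2^d\hat R(\{S_{\tau,z'',t}\})$, and Proposition 2 applies. ∎

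### Proof of Theorem 6

Let $\tilde u=u_\theta(\cdot/\mu)$. By (1), for each $a$ and $\beta$ the functions $\lambda^{-|\beta|}\partial^\beta\tilde u_a$ form a uniformly bounded definable family. Its parameter is $(\theta,\Lambda,\mu)$, with $\theta\in\Theta_\Lambda$ and $1\le\mu\le\Lambda$.

By (7) and the subadditivity of $\hat R$, it suffices to treat one block $Q$. We show that the functions
$$P_\kappa\partial^\alpha\big(\tilde u_{a_r}Q[\tilde u_{a_1},\dots,\tilde u_{a_{r-1}}]\big)$$
have supremum norm $\lesssim\lambda^{w-\rho}$ and complexity $\lesssim\lambda^{w-\rho}/\sqrt N$ at arbitrary points of $\mathbb R^d$.

If $\lambda=1$, the functions to which $P_\kappa$ is applied, together with their translates, form a uniformly bounded definable family. The operator $P_\kappa$ averages translates, so Proposition 2 gives the claim.

If $\kappa=1$, integrate by parts to replace $p$ by $\varphi=(-\partial)^\alpha p$. Each term (3) equals $\lambda^{w-\rho}h\det\partial_If$, with $h$ and $f$ in uniformly bounded definable families. Lemma 4 gives both estimates. ∎

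### Proof of Theorem 7

The main step is the following claim.

> There is $\delta>0$ such that, for all $\Lambda$ and $c$, some $\theta\in\Theta_{\Lambda,\delta}$ satisfies $\|V_\theta\|_\infty>\delta\,\Gamma(\Lambda,c)$.

Suppose it is false. Then there are $\Lambda_j,c_j$ such that, with $\Gamma_j=\Gamma(\Lambda_j,c_j)$,
$$\|P_{c_j}\mathcal D(u_\theta)\|_\infty\le\Gamma_j/j\qquad\text{for all }\theta\in\Theta_{\Lambda_j,1/j}.\tag{9}$$
Pass to a subsequence along which one block $Q_0=Q_{\mathbf a_0,\alpha_0,w_0}$, of rank $\rho_0$, attains the maximum in $\Gamma_j$. Choose a matrix $\xi^0$ of rank $\rho_0$ with $Q_0(\xi^0)\ne0$, and let $A$ be the orthogonal projection onto its column space. Set
$$z_\lambda(y)=\big(\sigma(y/2),\ \sigma(\lambda Ay/2)\big)\in Z:=[-1,1]^{2d},\qquad\zeta_j(y)=z_{\lambda_j}(\mu_jy).$$
After padding with zeros, $\zeta_j$ is the output of a first layer whose matrix has rows $\mu_j\mathrm{Id}/2$ and $\Lambda_jA/2$. Its singular values lie in $[1/2,\Lambda_j]$.

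**Step 1: a uniform multilinear estimate.** Write $\mathcal D(u)=\sum_{r=1}^{\bar r}B_r(u,\dots,u)$, with $B_r$ symmetric and $r$-linear. Let $K$ exceed $|\alpha|+w$ for every block. For $\Phi_i\in C^K(Z,\mathbb R^m)$, define
$$T_{r,j}(\Phi_1,\dots,\Phi_r)=\Gamma_j^{-1}P_{c_j}B_r(\Phi_1\circ\zeta_j,\dots,\Phi_r\circ\zeta_j).$$
We claim that, uniformly in $j$,
$$\|T_{r,j}(\Phi_1,\dots,\Phi_r)\|_\infty\lesssim\prod_i\|\Phi_i\|_{C^K}.\tag{10}$$

If $\lambda_j=1$, this is immediate from (7). Otherwise $\kappa_j=1$. Since $\tanh'=1-\tanh^2$, we have
$$\partial_i(\Phi\circ z_\lambda)=\lambda\,(X_i\Phi)\circ z_\lambda,$$
where $X_i$ is a polynomial vector field on $Z$ of degree at most two, with coefficients bounded uniformly in $\lambda\ge1$. Apply this identity to the derivatives $\partial^{\beta_i}$ in (3), and the Cauchy–Binet formula to the determinant. Each term (3) is then bounded pointwise by a constant times
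$$\lambda^{w-\rho}\prod_i\|\Phi_i\|_{C^K}\sum_{|J'|=\rho}\big|\det\partial_I(z_\lambda)_{J'}\big|.$$
By Lemma 4, the sum has uniformly bounded integral over the cubes $x+[-1,1]^d$. Moving $\partial^\alpha$ onto $p$ in (7) proves (10).

**Step 2: from networks to arbitrary maps on $Z$.** We show that
$$\|T_{r,j}(\Phi_1,\dots,\Phi_r)\|_\infty\to0\qquad\text{for all }r\text{ and all }\Phi_i\in C^K(Z,\mathbb R^m).\tag{11}$$

Call $z\mapsto e\tanh(\omega\cdot z+b)$ a *unit* if $e\in\mathbb R^m$, $b\in\mathbb R$ and $|\omega|\le1/\bar r$. The span of the units is dense in $C^K(Z,\mathbb R^m)$, by the standard argument in [23]. Indeed, its closure contains the $\omega$-derivatives at $0$, namely $e\,z^\beta\tanh^{(|\beta|)}(b)$, and hence all polynomials.

Choose a matrix $E$ with $\|E\|\le1$ and $v'(0)E=\tau\,\mathrm{Id}$ for some $\tau>0$. Define $\Xi:\mathbb R^m\to\mathbb R^m$ by
$$\Xi(s)=v\big(E\,\sigma^{\circ(L-3)}(s)\big).$$
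Then $\Xi(0)=0$ and $\Xi'(0)=\tau\,\mathrm{Id}$.

Let $\Psi$ be a sum of at most $\bar r$ units. For small $t>0$, the function $\Xi(t\Psi)\circ\zeta_j$ is a network of the given architecture with $\|W_l\|\le1$ for $l\ge2$. The second layer holds the units, the third matrix forms $t\Psi$, and the later matrices are padded identities, with the factor $E$ included in the last.

Raise all singular values of $W_2,\dots,W_L$ that are below $1/j$ to $1/j$. For $j\ge2$, the new parameter lies in $\Theta_{\Lambda_j,1/j}$. The map on $Z$ computed by these layers changes by $o(1)$ in $C^K$. Thus (9) and (10) give
$$\Big\|\sum_rT_{r,j}\big(\Xi(t\Psi),\dots,\Xi(t\Psi)\big)\Big\|_\infty\to0.\tag{12}$$

We now prove (11) by induction on $r$. In (12), the terms of degree below $r$ tend to zero by the induction hypothesis. The terms of degree above $r$ are $O(t^{r+1})$ uniformly in $j$, by (10). Since $\Xi(t\Psi)=\tau t\Psi+O(t^2)$ in $C^K$, we obtain
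$$(\tau t)^r\limsup_j\|T_{r,j}(\Psi,\dots,\Psi)\|_\infty=O(t^{r+1}).$$
Letting $t\to0$ shows that the limit superior is zero. The polarization identity involves only signed sums of $r\le\bar r$ arguments, so (11) holds whenever each $\Phi_i$ is a unit. Multilinearity, density and (10) extend it to all $\Phi_i$.

**Step 3: separating the blocks.** Let $r$ be the length of $\mathbf a_0=(a_1,\dots,a_r)$, and omit $\mathbf a_0$ from the notation. Given $\chi,\psi_1,\dots,\psi_r\in C_c^\infty(\mathbb R^d)$, set
$$\phi_i(y)=\psi_i(\lambda_jAy)\quad(i<r),\qquad\phi_r(y)=\chi(y)\,\psi_r(\lambda_jAy).$$
By compactness of the supports, $\phi_i=\Phi_i\circ z_{\lambda_j}$ with $\Phi_i$ smooth on $Z$ and independent of $j$.

When its $i$th argument has only an $a_i$th component, $B_r$ is a positive multiple of $M_{\mathbf a_0}$. Hence (7) and (11) give $\|P_{\kappa_j}H_j\|_\infty=o(\Gamma_j)$, where
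$$H_j=\sum_{\alpha,w}\mu_j^{|\alpha|}\Lambda_j^w\,\partial^\alpha\big(\chi\cdot(\psi_rG_{\alpha,w})(\lambda_jA\,\cdot)\big).$$
Here $G_{\alpha,w}=Q^A_{\alpha,w}[\psi_1,\dots,\psi_{r-1}]$ and $Q^A(\xi)=Q(A\xi)$. Define
$$Y^j_{\alpha,w}(\chi)=\mu_j^{|\alpha|}\Lambda_j^w\int\chi(y)\,(\psi_rG_{\alpha,w})(\lambda_jAy)\,dy,\qquad Y^j_\alpha=\sum_wY^j_{\alpha,w}.$$

The functions $P_{\kappa_j}H_j$ are supported in a fixed compact set. Therefore, for each $\beta$,
$$o(\Gamma_j)=\int x^\beta P_{\kappa_j}H_j(x)\,dx=\sum_{\alpha\le\beta}(-1)^{|\alpha|}\,Y_\alpha^j(\chi\,\partial^\alpha\pi_j),$$
where $\pi_j(y)=\int p(z)(y-z/\kappa_j)^\beta dz$. The coefficients of $\pi_j$ are bounded in $j$, and $\partial^\beta\pi_j=\beta!$. Induction on $|\beta|$, for all $\chi$ simultaneously, gives $Y_\beta^j(\chi)=o(\Gamma_j)$.

Replacing $\chi$ and all $\psi_i$ by $\chi(t\,\cdot)$ and $\psi_i(t\,\cdot)$ multiplies $Y^j_{\alpha,w}$ by $t^{w-d}$. Using finitely many values of $t>0$ and inverting a Vandermonde matrix, we conclude that
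$$Y^j_{\alpha_0,w_0}(\chi)=o(\Gamma_j)\qquad\text{for all }\chi,\psi_1,\dots,\psi_r.\tag{13}$$

**Step 4: the contradiction.** For $i<r$, choose $\psi_i(y)=e^{\xi_i^0\cdot y}$ near $0$. Then $G=G_{\alpha_0,w_0}$ satisfies $G(0)=Q_0(A\xi^0)=Q_0(\xi^0)\ne0$. Choose $\chi\ge0$ equal to $1$ on the unit ball, and let $\psi_r=\chi G$.

The integrand of $Y^j_{\alpha_0,w_0}(\chi)$ is now nonnegative. For a small fixed $\delta_1>0$, it is at least $G(0)^2/2$ on the set $\{|y|\le1,\ |Ay|\le\delta_1/\lambda_j\}$. This set has measure $\gtrsim\lambda_j^{-\rho_0}$. Hence
$$Y^j_{\alpha_0,w_0}(\chi)\gtrsim\mu_j^{|\alpha_0|}\Lambda_j^{w_0}\lambda_j^{-\rho_0}=\Gamma_j.$$
This contradicts (13) and proves the claim.

**Step 5: the Rademacher complexity.** Take $\theta$ from the claim. The operator $\partial_i\mathcal D$ has the same blocks as $\mathcal D$, with $|\alpha|$ increased by one. Theorem 6 therefore gives $\|\nabla V_\theta\|_\infty\lesssim\mu\Gamma$. It follows that $|V_\theta|\ge\delta\Gamma/2$ on a cube of side $\delta_2/\mu$, for a constant $\delta_2>0$.

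Some cube of this side contains $\gtrsim N_*$ collocation points. Changing $b_1$ translates $V_\theta$, so we may assume
$$\sum_nV_\theta(x_n)^2\gtrsim N_*\Gamma^2.$$

Finally, $0$ belongs to the pointwise closure of the class. To see this, keep the matrices fixed and let every entry of $b_1$ tend to $+\infty$. The first layer tends to a constant, locally uniformly with all derivatives. Choose $b_L$ so that the limiting argument of $v$ is $0$. Inequality (8) completes the proof. ∎

### Proof of Theorem 9

Fix a unit vector $\omega$, an order $1\le k\le s$, and a component $f$ of $u_\theta$. On each line parallel to $\omega$, the set $\{|\partial_\omega^kf|>t\}$ consists of a bounded number of intervals, by Proposition 2. If one contains a segment of length $kh$, the mean value theorem for the $k$th finite difference gives $h^kt\le2^k\|f\|_\infty$. Each interval therefore has length $\lesssim t^{-1/k}$.

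Every partial derivative of order $k$ is a linear combination of finitely many $\partial_\omega^k$. By Fubini's theorem,
$$\big|\{y\in\mathcal X'\mid|\tilde{\mathcal D}u_\theta(y)|>t\}\big|\lesssim t^{-1/s}\qquad(t\ge1).$$
By (1), this set is empty for $t>C\Lambda^s$. Hence
$$\|g(\tilde{\mathcal D}u_\theta)\|_{L^1(\mathcal X')}\lesssim1+\int_1^{C\Lambda^s}t^{q-1-1/s}\,dt\lesssim\Lambda^{\max(sq-1,0)}.$$
The Sobolev embedding gives
$$\mathbb E\Big\|\sum_n\epsilon_np_{x_n}\Big\|_\infty\lesssim\mathbb E\Big\|\sum_n\epsilon_np_{x_n}\Big\|_{H^d}\le\sqrt N\,\|p_0\|_{H^d}.$$
The upper bound follows by $L^1$–$L^\infty$ duality.

For the lower bound, let $S$ be the principal symbol of $\tilde{\mathcal D}$. Choose unit vectors $\omega,e$ with $S(\omega)e\ne0$. With $\Xi$ as above, set
$$U(t)=\Xi(e\tanh\tanh t),\qquad u(y)=U\big(\Lambda\,\omega\cdot(y-y_0)\big).$$
This is a network with parameter in $\Theta_\Lambda$. The function $S(\omega)U$ is bounded and nonconstant, so its $s$th derivative is bounded away from zero on some interval. Moreover,
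$$\tilde{\mathcal D}u(y)=\Lambda^sS(\omega)U^{(s)}\big(\Lambda\,\omega\cdot(y-y_0)\big)+O(\Lambda^{s-1}).$$
For large $\Lambda$, we thus have $g(\tilde{\mathcal D}u)\gtrsim\Lambda^{sq}$ on a slab of thickness $\asymp1/\Lambda$ at distance $O(1/\Lambda)$ from $y_0$. Elsewhere, $g\ge-C_0$.

By the pigeonhole principle, we can choose $y_0$ so that $\gtrsim N$ of the $p_{x_n}$ exceed a fixed positive constant on a ball of fixed radius around $y_0$. At these points, $V_\theta(x_n)\gtrsim\Lambda^{sq-1}$ for large $\Lambda$. Apply (8) to this network and the zero network. ∎

### Proof of Theorem 10

**Part 1.** If $\mathcal D$ is a sum of terms (4), integrate by parts and apply Lemma 4 to $u_\theta(\cdot/c)$. This gives finite complexity. Finite complexity implies $\gamma(\mathcal D)=0$ by Corollary 8. If $\gamma(\mathcal D)=0$, all $\beta_i$ in (3) vanish, so (2) is a sum of terms (4).

**Part 2.** Assume (5). Integration by parts, the Cauchy–Schwarz inequality and
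$$\mathbb E\Big\|\sum_n\epsilon_n\partial^\alpha p_{x_n}\Big\|_{L^2}\le\sqrt N\,\|\partial^\alpha p_0\|_{L^2}$$
give (6), as in the linear case of [12]. Since $v$ is bounded, this bound is uniform in the widths.

Conversely, assume that the complexity is bounded uniformly in the widths. By (8), so is $|V_\theta(x_1)|$. The map $\Xi$ is a diffeomorphism near $0$. Hence every smooth $u$ with sufficiently small $\|u\|_\infty$ agrees on $\mathcal X'$ with $\Xi\circ\Psi\circ\sigma$ for a smooth $\Psi$ on $[-1,1]^d$. Approximating $\Psi$ in $C^K$ by finite sums of units shows that $|\langle p_{x_1},\mathcal D(u)\rangle|$ is bounded uniformly over these $u$.

Separating homogeneous parts and polarizing, we obtain
$$\big|\langle p_{x_1},M_{\mathbf a}[\phi_1,\dots,\phi_r]\rangle\big|\le C\prod_k\|\phi_k\|_\infty.$$
By multilinearity, such a bound also holds for complex functions. Taking $\phi_k(y)=e^{\mathrm i\xi_k\cdot y}$ gives
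$$|M_{\mathbf a}(\mathrm i\xi)|\,\Big|\int p_{x_1}(y)e^{\mathrm i\eta\cdot y}\,dy\Big|\le C.$$
The integral is nonzero for all small $\eta$. For each such $\eta$, $M_{\mathbf a}(\mathrm i\xi)$ is a bounded polynomial in $\xi_1,\dots,\xi_{r-1}$, hence a constant. Thus every block has $w=0$, and (2) has the form (5). ∎
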